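# How Many Visits Reveal a Subphenotype? Sharp Thresholds for Detecting and Counting Clusters in Sparse Functional Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Patient trajectories in electronic health records (EHR) are often clustered into subphenotypes. The available selective tests for such clusters rely on Gaussianity. In this paper, we determine how many visits per patient are needed when each cluster is only assumed to be a log-concave process. Suppose there are at most $K$ well-separated clusters, each with prevalence at least $w$. Detecting that there is more than one cluster takes $\min\{2K,c_*/\sqrt w\}+O(1)$ visits, where $c_*=3.852\ldots$, and exactly $2K$ visits when $w$ is below an explicit bound. Counting the clusters takes exactly $2^K$ visits. Below these thresholds, two different cluster structures can generate identically distributed records, so no number of patients is enough. The upper bounds are attained by a single lower confidence bound for the number of clusters. It is valid in finite samples when the covariance, the noise law and the distribution of visit times are all unknown.

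## 1 Introduction

Clustering is a standard way to search for disease subtypes in longitudinal data. A clustering algorithm returns groups whether or not the population contains any, so its output has to be tested. Zhu, Gai and Zhang (2024) developed a selective test for this purpose. Their null hypothesis is that all subjects follow one Gaussian process, and their theory uses the limit of many time points per subject. Both conditions are restrictive for EHR data. Records are short, and a homogeneous but skewed population is easily mistaken for a Gaussian mixture (Bauer and Curran, 2003). Zhu et al. suggest that pooling across subjects might remove the Gaussian assumption. They also leave open finite-sample guarantees, non-uniform visit times and more than two clusters.

Pooling recovers the mean function from one visit per subject and the covariance function from two. We ask how many visits it needs to recover cluster structure, and we show that there are two different thresholds. For $K$ clusters of comparable size, detection needs on the order of $\sqrt K$ visits, whereas counting needs $2^K$.

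### 1.1 Application: Planning a Phenotyping Study

Consider a search for subtypes of acute kidney injury based on creatinine trajectories. A subtype may be sharply defined by a summary of the trajectory, such as its time average, although each single measurement is dominated by fluctuations within the patient.

Suppose there are at most five subtypes, each covering at least 10% of patients. Our results show that 10 measurements per patient are necessary and sufficient to guarantee detection in a large cohort, and that 32 are necessary and sufficient to guarantee the correct count. If the prevalence may be as low as 1% and the number of subtypes is unrestricted, the detection threshold lies between 36 and 40. These are worst-case requirements, and a particular population may need fewer visits.

### 1.2 Main Contributions

We call a population homogeneous if its trajectories have a log-concave law. This class contains all Gaussian processes, many skewed processes, and Gaussian processes restricted by a convex inclusion criterion. Our results have three parts.

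1. We construct a finite-sample lower confidence bound for the number of clusters (Theorem 4.1) and bound its power (Theorem 4.2). It uses the first $r$ moments of linear scores of the trajectory, which can be estimated from $r$ visits.

2. We prove that, in the worst case, $r$ visits reveal nothing more about a score than these moments (Theorem 4.3). In particular, a perfectly separated mixture can have exactly the same $r$-point distributions as one log-concave process.

3. We solve the two resulting moment problems. The detection threshold is governed by the smallest Gauss–Legendre weight (Theorem 4.4), and the counting threshold equals $2^K$ (Theorem 4.5).

### 1.3 Related Work

**Selective inference.** Tests conditional on a clustering were developed by Gao, Bien and Witten (2024) and Chen and Witten (2023). Yun and Barber (2023) allowed an unknown variance, and Chen and Gao (2026) obtained an exact test under an arbitrary unknown covariance. These results concern fully observed Gaussian vectors.

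**Sparse functional data.** Pooled estimation of means and covariances is treated by Yao, Müller and Wang (2005) and Zhang and Wang (2016). Delaigle, Hall and Pham (2019) showed that linear scores can cluster complete curves perfectly. The preprint arXiv:2612.47037 gives signal-strength thresholds for detecting branches in sparse longitudinal data. Our thresholds concern the number of visits and persist at arbitrarily large separation.

**Mixtures with repeated measurements.** Suppose the measurements on a subject are i.i.d. given its class. Then $2K-1$ measurements identify a $K$-component mixture (Rabani, Schulman and Swamy, 2014; Vandermeulen and Scott, 2019), and the latter paper shows that $2K$ determine it among mixtures of any order. In that model, all dependence within a subject is due to the classes. Trajectories are also dependent within a class, and the answers become different: $2K$ visits can be far more than detection needs and far fewer than counting needs.

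**Log-concavity, moments and projections.** Log-concavity as a null model for mixing goes back at least to Walther (2002); see also Boedihardjo and Xie (2026). The preprint arXiv:2612.45625 studies tail risk under log-concavity with given pairwise distributions. We borrow four ideas:

- polynomial certificates for the order of a mixture (Lindsay, 1989);
- Gauss quadrature as a source of hard alternatives (Diakonikolas, Kane and Stewart, 2017; Wu and Yang, 2020);
- the extreme Gauss weight as a limit on the degree of a quadrature rule (Bernstein, 1937);
- differential operators that produce signed measures with vanishing projections (Cuesta-Albertos, Fraiman and Ransford, 2007).

To our knowledge, the log-concave construction of Theorem 4.3, the sharp quadrature bound over all log-concave laws, and the threshold $2^K$ are new.

### 1.4 Notation and Preliminaries

Log-concave laws may be degenerate. We use the following standard facts (Borell, 1974; Saumard and Wellner, 2014).

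- **(L1)** Log-concavity is preserved by affine maps, independent sums and weak limits.
- **(L2)** A log-concave law on $\mathbb R$ is a point mass or has a unimodal density.
- **(L3)** If $V$ is log-concave and $\mathbb P(|V|>B)\le1/3$, then $\mathbb P(|V|>xB)\le2^{-x/2}$ for $x\ge1$. Hence $\mathbb E|V|^p\le(3pB)^p$ for integers $p\ge2$, and every moment of $V$ is bounded in terms of the second.

Let $\mathsf P_J$ be the Legendre polynomial of degree $J$, and let $x_J$ be its largest zero. The $J$-point Gauss rule of a density on an interval is the law with $J$ atoms that shares its first $2J-1$ moments. We write $\lambda_J$ for the smallest weight of this rule for the uniform law on $[-1,1]$. Finally, $j_0$ is the first positive zero of the Bessel function $\mathsf J_0$, and $c_*=2/\mathsf J_1(j_0)=3.852\ldots$.

### 1.5 Paper Organization

Section 2 defines the model and the two thresholds. Section 3 describes the procedure, Section 4 states the results, and Section 5 discusses their limits. The proofs are in the appendices.

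## 2 Problem Formulation

### 2.1 Model Setup

We consider one feature, recorded at $r$ visits for each of $n$ subjects.

**Assumption 1.** We observe the pairs $(t_{is},W_{is})$ for $i\le n$ and $s\le r$, where
$$W_{is}=Z_i(t_{is})+\epsilon_{is}.$$
The trajectories $Z_i$ have law $P$ on $C[0,1]$. The times $t_{is}$ have a law $\tau$ with a positive density on $[0,1]$. The errors $\epsilon_{is}$ have a common centered log-concave law. All these variables are independent.

For bounded measurable $g$, we call $\langle g,Z\rangle=\int gZ\,d\tau$ a *score*.

**Definition 1 (Clusters).** A law on $C[0,1]$ is log-concave if all its finite-dimensional distributions are. We denote by $\mathcal L_k$ the set of mixtures of at most $k$ such laws.

A score is a limit of finite linear combinations of values of $Z$, so it is log-concave within each cluster. Since $\sup_t|Z(t)|<\infty$, fact (L3) also shows that every $P\in\mathcal L_k$ satisfies $\mathbb E e^{|W_{11}|/b}\le2$ for some $b<\infty$.

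For a mixture $P=\sum_lw_lP_l$, let $\mu_l$ be the mean function of $P_l$. Let $v(g)^2=\sum_lw_l\operatorname{Var}_{P_l}\langle g,Z\rangle$ be the within-cluster variance of a score.

**Definition 2 (Separation).** The class $\mathcal P_k(w,\Delta)$ consists of the mixtures of $k$ log-concave laws, with weights at least $w$, such that for each pair $l\ne l'$ some $g$ satisfies
$$|\langle g,\mu_l-\mu_{l'}\rangle|>\Delta\,v(g).$$

In other words, all Mahalanobis distances between clusters exceed $\Delta$. The clusters are *perfectly separated* if the inequality holds with $v(g)=0$. Note that $\mathcal P_1(w,\Delta)=\mathcal L_1$.

### 2.2 Formulation of the Detection and Counting Problems

We replace the null hypothesis of a single Gaussian process by $H_0:P\in\mathcal L_1$. Fix a level $\alpha\in(0,1)$.

**Definition 3 (Visit thresholds).** Let $K\ge2$.

- $r_{\rm det}(K,w)$ is the smallest $r$ for which there exist $\Delta<\infty$ and tests with asymptotic level at most $\alpha$ at each $P\in\mathcal L_1$, and with power tending to one at each $P\in\mathcal P_k(w,\Delta)$, $2\le k\le K$.
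- $r_{\rm count}(K,w)$ is the smallest $r$ for which there exist $\Delta<\infty$ and an estimator that equals $k$ with probability tending to one at each $P\in\mathcal P_k(w,\Delta)$, $1\le k\le K$.

The limits are taken as $n\to\infty$ with $r$ fixed. A test that controls the type-I error conditionally on a clustering also controls it unconditionally. Lower bounds on $r_{\rm det}$ therefore apply to every selective test of $H_0$.

## 3 A Lower Confidence Bound for the Number of Clusters

The procedure estimates moments of scores by pooling, surrounds them with confidence boxes, and finds the smallest number of clusters compatible with every box.

### 3.1 Pooled Moments

**Lemma 1.** If $P\in\mathcal L_k$ and $j\le r$, then $\mathbb E\prod_{s\le j}g(t_{1s})W_{1s}=\mathbb E\langle g,Z_1\rangle^j$.

*Proof.* Given $Z_1$, the factors are independent and have mean $\langle g,Z_1\rangle$. ∎

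Let $n\ge4$ and $N=\lfloor n/2\rfloor$. Half of the subjects determine a truncation level:
$$B=\max_{N<i\le2N}|W_{i1}|,\qquad c=(6r+2\log_2N)B.$$
The other half provide the estimates
$$\widehat M_j(g)=\frac1N\sum_{i\le N}\prod_{s\le j}g(t_{is})W_{is}\mathbf 1\{|W_{is}|\le c\},\qquad j=1,\dots,r.$$

### 3.2 Confidence Boxes

Let $\mathcal G_q$ be the set of step functions on $q$ equal subintervals of $[0,1]$ with $|g|\le1$. Define
$$\rho=6\sqrt{\frac{r\{q+\log(2/\alpha)\}}{N}},\qquad \mathcal B(g)=\big\{m\in\mathbb R^r:|m_j-\widehat M_j(g)|\le\rho c^j\text{ for all }j\big\}.$$

The variance of $Z(t)$ may be huge on a set of times that is never sampled, so $\mathcal B(g)$ need not contain the moments of $\langle g,Z\rangle$. We will show that it contains the moments of the score with such times deleted. This modified score is still log-concave within each cluster, which is all that validity requires.

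### 3.3 Overall Procedure

Let $\mathcal M_k\subset\mathbb R^r$ be the closure of the set of vectors of the first $r$ moments of mixtures of at most $k$ log-concave laws on $\mathbb R$. We report
$$\widehat K=\min\{k\ge1:\mathcal B(g)\cap\mathcal M_k\ne\emptyset\text{ for all }g\in\mathcal G_q\},$$
with $\min\emptyset=\infty$, and we reject $H_0$ when $\widehat K\ge2$. In asymptotic statements, we use the tuning
$$q=q_n\to\infty\text{ through powers of two},\qquad q_n+\log(1/\alpha_n)=O(\sqrt n).\tag{1}$$

## 4 Theoretical Guarantees

We begin with the type-I error.

**Theorem 4.1 (Finite-sample validity).** Under Assumption 1, for all $n\ge4$, all $r,q,k\ge1$ and all $P\in\mathcal L_k$,
$$\mathbb P(\widehat K>k)\le\alpha.$$

*Proof.* See Appendix A.1.

The guarantee is simultaneous over $\mathcal G_q$, so it covers any score in this class that a clustering of the same data suggests.

It also gives selective guarantees for an arbitrary clustering rule. If the clustering uses other subjects, the type-I error conditional on the partition is at most $\alpha$. If it uses the same subjects, run the test at level $\alpha\delta$. By Markov's inequality, the partitions whose conditional type-I error exceeds $\alpha$ then have total probability at most $\delta$. Condition (1) permits $\delta=e^{-\sqrt n}$.

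Next, we study power. Put $e_J=10(1-x_J)$, which is less than one for $J\ge5$. We call $r$ *sufficient for* $(K,w)$ if $r\ge2K$, or if $r\ge2J$ for some $J\ge5$ with
$$w(1-e_J)>\lambda_J\theta_J,\qquad \theta_J=\frac{2J}{2J+1}+\frac{0.8}{J(2-e_J)}.\tag{2}$$

**Theorem 4.2 (Statistical power).**

(I) Let $r$ be sufficient for $(K,w)$. There are constants $\Delta$ and $C$, depending only on $(K,w,r)$, with the following property. Let $P$ be a mixture of at most $K$ log-concave laws with weights at least $w$, and let $\mathbb Ee^{|W_{11}|/b}\le2$. If some $g\in\mathcal G_q$ and some $l\ne l'$ satisfy
$$|\langle g,\mu_l-\mu_{l'}\rangle|>\max\{\Delta v(g),\;Cb\rho^{1/r}\log^2n\},$$
then $\mathbb P(\widehat K\ge2)\ge1-1/N-2e^{-q}$.

(II) Let $r\ge2^K$. There is $\Delta=\Delta(K,w)$ such that, under (1) with $\alpha_n\to0$, we have $\mathbb P(\widehat K=k)\to1$ for every $P\in\mathcal P_k(w,\Delta)$, $1\le k\le K$.

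*Proof.* See Appendix A.2.

The next theorem is the source of both lower bounds. We call a density $f$ on a compact interval $I$ *regular* if $f\in C^2(I)$, $f>0$ and $(\log f)''<0$ on $I$. Given a process $\xi$ and a law $\nu$ on $\mathbb R$, let $P[\nu]$ be the law of $t\mapsto Y+\xi(t)$, where $Y\sim\nu$ is independent of $\xi$.

**Theorem 4.3 (Indistinguishability).** Let $\nu$ be any law on a compact interval $I$. Let $\tilde\nu=\sum_{l\le k}\pi_l\nu_l$ be a mixture of log-concave laws on $I$, where $\pi_1>0$ and $\nu_1$ has a regular density on $I$. Suppose that $\nu$ and $\tilde\nu$ have the same first $r$ moments.

Then there exist a centered log-concave process $\xi$ with $\langle1,\xi\rangle=0$ and a log-concave law $Q_1$ such that the two laws
$$P[\nu]\qquad\text{and}\qquad Q=\pi_1Q_1+\sum_{l\ge2}\pi_lP[\nu_l]$$
give $(Z(t_1),\dots,Z(t_r))$ the same distribution for all $t_1,\dots,t_r$. All paths are polynomials of degree at most $2r$, and $\langle1,Z\rangle\sim\nu_1$ under $Q_1$.

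Moreover, for any $\delta>0$, we can take $\xi$ within $\delta$ of a Gaussian process and $Q_1$ within $\delta$ of $P[\nu_1]$, both in total variation.

*Proof.* See Appendix A.3.

For example, let $\tilde\nu$ be a standard normal law truncated to a long symmetric interval. Let $\nu$ be the symmetric two-point law with the same variance. With three visits, the theorem yields a nearly Gaussian homogeneous population whose records are distributed exactly like those of two perfectly separated, nearly Gaussian clusters. Every test of $H_0$ at level $\alpha$ has power at most $\alpha$ against these clusters, for every $n$.

We now state the main results. For $0<w<1/2$, let $J(w)=\max\{J:\lambda_J>w\}$.

**Theorem 4.4 (Detection threshold).** For $K\ge2$ and $0<w<1/2$,
$$2\min\{K,J(w)\}\le r_{\rm det}(K,w)\le2K.$$
In particular, $r_{\rm det}(K,w)=2K$ if $w<\lambda_K$. Furthermore, $r_{\rm det}(K,w)\le2J$ for every $J\ge5$ satisfying (2), and $r_{\rm det}(K,w)\le2J(w)+2$ for all $w$ below an absolute constant. Consequently, uniformly in $K$ and $w$,
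$$r_{\rm det}(K,w)=\min\{2K,\;c_*/\sqrt w\}+O(1).$$

*Proof.* See Appendix A.4.

**Theorem 4.5 (Counting threshold).** For $K\ge2$ and $0<w<1/K$,
$$r_{\rm count}(K,w)=2^K.$$
If $r<2^K$, then for every finite $\Delta$ there are $P\in\mathcal P_K(w,\Delta)$ and $Q\in\mathcal P_{K-1}(w,\Delta)$ under which the data have the same law.

*Proof.* See Appendix A.5.

Both lower bounds hold even if $\tau$ and the error law are known. Table 1 lists the first values. For $w=0.01$, tabulated Gauss–Legendre rules give $J(w)=18$ and show that (2) holds with $J=20$. This yields the range 36 to 40 quoted in Section 1.1.

| $K$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| $\lambda_K$ | 0.500 | 0.278 | 0.174 | 0.118 | 0.086 |
| Visits to detect | 4 | 6 | 8 | 10 | 12 |
| Visits to count | 4 | 8 | 16 | 32 | 64 |

*Table 1: Exact thresholds when $w<\lambda_K$.*

We briefly explain the exponential growth. Distinguishing two close clusters from one requires a polynomial of degree four in the score. This polynomial is very large near a distant third cluster, whose unknown shape then dominates its expectation. Suppressing that cluster requires a zero of order four, which raises the degree to eight. A still more distant cluster requires a zero of order eight, and so on.

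## 5 Discussions

This paper shows that pooling can replace the Gaussian assumption when each subject has enough visits, and that otherwise no method can do so in general. Several limitations remain.

First, the thresholds are worst-case. The lower bounds use pointwise fluctuations that are large compared with the differences between cluster means. The lower bound $2^K$ also uses gaps of very different sizes. If some score separates the clusters well and has gaps of comparable size, then $2K$ visits suffice for counting (see the remark in Appendix B.3).

Second, when $w\ge\lambda_K$, we have determined the detection threshold only up to an additive constant, which is two for small $w$. We conjecture that the lower bound in Theorem 4.4 is exact.

Third, $\widehat K$ is conservative, its computation is a nonconvex problem, and we report no numerical study. Efficient versions, and visit times that depend on the trajectory, are left for future work.

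## Appendix A: Proof of Main Theorems

We use four lemmas about laws on the line. They are proved in Appendix B.

**Lemma 2.** We have $\lambda_J=1/\{(1-x_J^2)\mathsf P_J'(x_J)^2\}$, and $\lambda_J$ is strictly decreasing. Moreover, $J^{-2}\le1-x_J=O(J^{-2})$ and
$$\lambda_J=\frac{1+O(J^{-2})}{J(J+1)\,\mathsf J_1(j_0)^2}.$$

**Lemma 3.** Let $r$ be sufficient for $(K,w)$. Let $\nu$ consist of between 2 and $K$ atoms, each of mass at least $w$. Then no log-concave law has the same first $r$ moments as $\nu$.

**Lemma 4.** There is $\Gamma=\Gamma(K,w)$ with the following property. Let $2\le k\le K$ and $r\ge2^k$. Let $Y$ follow a mixture of $k$ log-concave laws with weights at least $w$, means $a_l$ and within-cluster variance $v^2$. If $\min_{l\ne l'}|a_l-a_{l'}|>\Gamma v$, then the moment vector of $Y$ is not in $\mathcal M_{k-1}$.

**Lemma 5.** Let $K\ge2$, $w<1/K$ and $\Delta\ge1$. On some compact interval $I$, there are mixtures $\nu$ of $K$ and $\tilde\nu$ of $K-1$ log-concave laws with the same first $2^K-1$ moments. In each mixture, the weights exceed $w$, and the means differ pairwise by more than $\Delta$ times the within-cluster standard deviation. One component of $\tilde\nu$ has a regular density on $I$.

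### A.1 Proof of Theorem 4.1

Write $P=\sum_{l\le k}\pi_lP_l$ and $\ell=\log(2/\alpha)$. Consider a new subject with label $U$, trajectory $Z$ and record $(t_s,W_s)_{s\le r}$. Put $u=\mathbb P(|W_1|>B\mid B)$. Since $B$ is the maximum of $N$ independent copies of $|W_1|$,
$$\mathbb P(u>x/N)\le(1-x/N)_+^N\le e^{-x},\qquad x>0.\tag{3}$$
If $B=0$, every box is $\{0\}$ and $\widehat K=1$. From now on we condition on a value $B>0$.

**A modified score.** Define
$$G_l=\{t:P_l(|Z(t)+\epsilon|>B)\le1/3\},\qquad Y_g=\langle g\mathbf 1_{G_U},Z\rangle.$$
The law of $Y_g$ is a mixture of at most $k$ log-concave laws. Put $V_s=W_s\mathbf 1\{t_s\in G_U\}$ and $\tilde W_s=W_s\mathbf 1\{|W_s|\le c\}$. Conditioning on $(U,Z)$ as in Lemma 1 gives
$$\mathbb EY_g^j=\mathbb E\prod_{s\le j}g(t_s)V_s.$$

**Bias.** Markov's inequality gives $\mathbb P(t_1\notin G_U)\le3u$. By (L3),
$$\mathbb P(t_1\in G_U,\ |W_1|>c)\le1/N,\qquad \mathbb EV_1^{2j}\le(6jB)^{2j}\le c^{2j}.$$
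Let $A$ be the event that $V_s\ne\tilde W_s$ for some $s\le r$. Then $\mathbb P(A)\le r(3u+1/N)$. If $u\le\ell/N$, the Cauchy–Schwarz and Hölder inequalities give, for all $g\in\mathcal G_q$ and $j\le r$,
$$|\mathbb E\widehat M_j(g)-\mathbb EY_g^j|\le\mathbb E\Big[\Big(c^j+\prod_{s\le j}|V_s|\Big)\mathbf 1_A\Big]\le2c^j\sqrt{\mathbb P(A)}\le\frac{\rho c^j}{\sqrt3}.$$

**Fluctuation.** The quantity $\widehat M_j(g)-\mathbb E\widehat M_j(g)$ is the diagonal of a $j$-linear form on $\mathcal G_q^j$. The absolute value of this form is maximized at one of $2^{qj}$ vertices. At each vertex, the form is a centered average of $N$ independent variables in $[-c^j,c^j]$. Hoeffding's inequality and a union bound give
$$\mathbb P\Big(\max_{j\le r}\sup_{g\in\mathcal G_q}c^{-j}|\widehat M_j(g)-\mathbb E\widehat M_j(g)|>\rho/3\Big)\le2r\,2^{qr}e^{-2r(q+\ell)}\le\alpha/2.$$

By (3), the event $u>\ell/N$ also has probability at most $\alpha/2$. Since $1/\sqrt3+1/3<1$, with probability at least $1-\alpha$ every box $\mathcal B(g)$ contains a point of $\mathcal M_k$. ∎

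### A.2 Proof of Theorem 4.2

Below, $C_r$ denotes constants that depend only on $r$.

**Size of the box.** Fix $g\in\mathcal G_q$ and put $Y=\langle g,Z\rangle$. We claim that, with probability at least $1-1/N-2e^{-q}$,
$$|m_j-\mathbb EY^j|\le C_r\rho\,(b\log^2n)^j\qquad\text{for all }m\in\mathcal B(g),\ j\le r.\tag{4}$$

First, $\mathbb P(B>2b\log(2N))\le1/N$, and outside this event $c\le C_rb\log^2n$. Next, (3) gives $u\le q/N$ with probability at least $1-e^{-q}$. In that case, Lemma 1 and the inequality $c\ge B$ bound the conditional bias of $\widehat M_j(g)$ by
$$(\mathbb EW_1^{2j})^{1/2}(ju)^{1/2}\le C_r\rho b^j.$$
Finally, by Hoeffding's inequality, each $\widehat M_j(g)$ is within $\rho c^j$ of its conditional mean, except on an event of probability at most $2re^{-18rq}\le e^{-q}$. This proves (4).

**A uniform gap.** Let $Y$ follow any mixture of at most $K$ log-concave laws with weights $w_l\ge w$, means $a_l$ and within-cluster variance $v^2$. Put
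$$d=\max_{l,l'}|a_l-a_{l'}|,\qquad\omega^2=\sum_lw_l(a_l-\mathbb EY)^2\ge w^2d^2.$$
We claim that there are $\Delta,\gamma>0$ such that, whenever $d>\Delta v$, the moment vector of $(Y-\mathbb EY)/\omega$ has sup-distance at least $\gamma$ from $\mathcal M_1$.

Otherwise there is a sequence along which both $v/\omega$ and this distance tend to zero. The standardized means are bounded by $w^{-1/2}$, so we may assume that the means and weights converge. By (L3), the moments converge to those of a law with at most $K$ atoms, each of mass at least $w$. This law has variance one, so it has at least two atoms.

The approximating log-concave laws have bounded second moments. By (L1) and (L3), a subsequence converges with all its moments to a log-concave law. This contradicts Lemma 3.

**Proof of (I).** Suppose that (4) holds and $\widehat K=1$. Take $m\in\mathcal B(g)\cap\mathcal M_1$. The map $y\mapsto(y-\mathbb EY)/\omega$ acts on moment vectors and preserves $\mathcal M_1$. We have $|\mathbb EY|\le b$ and $\omega\le\sqrt2\,b\le b\log^2n$. The binomial formula and (4) therefore give
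$$\gamma\le C_r\rho\,(b\log^2n/\omega)^r.$$
Since $\omega\ge wd$, this contradicts the hypothesis when $C$ is large enough.

**Proof of (II).** Theorem 4.1 gives $\mathbb P(\widehat K>k)\le\alpha_n\to0$, which settles the case $k=1$.

Let $k\ge2$ and $\Delta=K^4\Gamma$, with $\Gamma$ from Lemma 4. For each of the $M=\binom k2$ pairs, choose $g_{ll'}$ with $\langle g_{ll'},\mu_l-\mu_{l'}\rangle=1$ and $v(g_{ll'})<1/\Delta$. Let $g$ be a combination of these functions with independent uniform coefficients in $[-1,1]$. Then $v(g)<M/\Delta$. For each pair, the probability that $|\langle g,\mu_l-\mu_{l'}\rangle|<1/(2M)$ is at most $1/(2M)$. Since $2M^2\le K^4$, some choice of coefficients gives
$$\min_{l\ne l'}|\langle g,\mu_l-\mu_{l'}\rangle|>\Gamma v(g).$$

Both sides are continuous in $g\in L^1(\tau)$. We may therefore take $g$ to be a dyadic step function with $|g|\le1$, so that $g\in\mathcal G_{q_n}$ for large $n$. By Lemma 4, the moment vector of $\langle g,Z\rangle$ lies outside the closed set $\mathcal M_{k-1}$. By (1) and (4), the box $\mathcal B(g)$ shrinks to this vector in probability. Hence $\mathbb P(\widehat K\ge k)\to1$. ∎

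### A.3 Proof of Theorem 4.3

**What $r$ visits can see.** Choose a basis $1,\psi_1,\dots,\psi_{2r}$ of the polynomials of degree at most $2r$, with $\langle1,\psi_i\rangle=0$. Identify $Z=y+\sum_iz_i\psi_i$ with $(y,z)\in\mathbb R\times\mathbb R^{2r}$, so that $y=\langle1,Z\rangle$. Every linear functional has the form $F(Z)=uy+\zeta\cdot z$. Define
$$p(u,\zeta)=\det\big(F(t^{a+b})\big)_{0\le a,b\le r}.$$
This polynomial is homogeneous of degree $r+1$. At $(u,\zeta)=(1,0)$, the matrix is the Gram matrix of $1,t,\dots,t^r$ in $L^2(\tau)$, so $p(1,0)>0$. After normalization,
$$p(u,\zeta)=u^{r+1}+\sum_{1\le|\beta|\le r+1}c_\beta u^{r+1-|\beta|}\zeta^\beta.$$

If $F$ is a combination of $r$ point evaluations, the matrix has rank at most $r$ and $p=0$. For finite signed measures on $\mathbb R^{2r+1}$, write $S\equiv S'$ if their Fourier transforms agree on $\{p=0\}$. Two laws related in this way have the same $r$-point distributions.

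**A smoothing identity.** Let $\eta$ be a finite signed measure on $I$ that annihilates all polynomials of degree at most $r$. Its primitives
$$\eta^{[j]}(y)=\int_{x\le y}\frac{(y-x)^{j-1}}{(j-1)!}\,\eta(dx),\qquad1\le j\le r+1,$$
vanish outside $I$. Let $h$ be a smooth function on $\mathbb R^{2r}$ that is integrable together with all its derivatives. By homogeneity of $p$, we have $p(\partial_y,\partial_z)(\eta^{[r+1]}\otimes h)\equiv0$.

For an arbitrary finite signed measure $\eta$ on $I$, let $\Pi\eta$ be the polynomial of degree at most $r$, restricted to $I$, with the same moments of orders $0,\dots,r$. Applying the preceding relation to $\eta-\Pi\eta$ gives
$$\eta\otimes h\equiv\Pi\eta\otimes h-\sum_{1\le|\beta|\le r+1}c_\beta\,(\eta-\Pi\eta)^{[|\beta|]}\otimes\partial^\beta h.\tag{5}$$

Apply (5) to $\eta=\nu-\tilde\nu$, for which $\Pi\eta=0$. Each resulting term is a bounded function on $I$ times a derivative of $h$ of positive order. Apply (5) three more times, each time to all the terms in the sum just produced. Their coefficients become continuous, then $C^1$, and then $C^2$ on $I$. The terms involving $\Pi$ have polynomial coefficients. We obtain
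$$\nu\otimes h\equiv\tilde\nu\otimes h+\sum_{1\le|\beta|\le4(r+1)}b_\beta\otimes\partial^\beta h,\tag{6}$$
where the functions $b_\beta\in C^2(I)$ do not depend on $h$.

**Choice of the process.** Let $V(x)=A\sqrt{A^2+x^2}$, and let $\kappa$ be the density proportional to $e^{-V}$. Put $h(z)=\prod_i\sigma^{-1}\kappa(z_i/\sigma)$ with $\sigma\ge1$, and let $\xi=\sum_iz_i\psi_i$ with $z\sim h$. This process is centered and log-concave. As $A\to\infty$, $\kappa$ converges in $L^1$ to the standard normal density. We fix $A$ so large that $\xi$ is within $\delta$ of a Gaussian process, for every $\sigma$.

Let $f$ be the density of $\nu_1$. Define $Q_1$ by the following density on $I\times\mathbb R^{2r}$:
$$f(y)h(z)+\pi_1^{-1}\sum_\beta b_\beta(y)\partial^\beta h(z)=f(y)h(z)\{1+E(y,z/\sigma)\},$$
where
$$E(y,x)=\sum_\beta\sigma^{-|\beta|}\frac{b_\beta(y)}{\pi_1f(y)}\prod_i\frac{\kappa^{(\beta_i)}(x_i)}{\kappa(x_i)}.$$
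Since $\int\partial^\beta h=0$ for $|\beta|\ge1$, the $y$-marginal of $Q_1$ is $\nu_1$. By (6), $P[\nu]\equiv Q$. It remains to show that the density is positive and log-concave for large $\sigma$.

**Log-concavity.** The function $V'$ is bounded, and $V''=A^3(A^2+x^2)^{-3/2}\in(0,1]$. For each $j\ge2$ we have $|V^{(j)}|\le C_jV''$.

The ratio $\kappa^{(j)}/\kappa$ is a polynomial in $V',\dots,V^{(j)}$, so it is bounded. Every term in its first two derivatives contains a factor $V^{(i)}$ with $i\ge2$. These derivatives are therefore $O(V'')$.

Index the coordinates $(y,x_1,\dots,x_{2r})$ by $0,\dots,2r$. Put $d_0=1$ and $d_i=V''(x_i)$, and let $D=\operatorname{diag}(d_0,\dots,d_{2r})$. With constants independent of $\sigma$,
$$|E|\le C/\sigma,\qquad|\partial_a\partial_bE|\le(C/\sigma)\sqrt{d_ad_b}.$$
For large $\sigma$, it follows that $1+E\ge1/2$ and
$$\nabla^2\log(1+E)\preceq\frac{\nabla^2E}{1+E}\preceq\frac{C'}{\sigma}D.$$

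Because $f$ is regular, $\nabla^2\log\{f(y)\prod_i\kappa(x_i)\}\preceq-c'D$ for some $c'>0$. Hence, for large $\sigma$, the density of $Q_1$ is positive and log-concave on the convex set $I\times\mathbb R^{2r}$. Its total variation distance from $P[\nu_1]$ is at most $C/\sigma$. ∎

### A.4 Proof of Theorem 4.4

**Lower bound.** Let $J=\min\{K,J(w)\}\ge2$. By Lemma 2, $\lambda_J>w$. Let $\tilde\nu$ have density proportional to $e^{-\theta y^2}$ on $[-1,1]$, and let $\nu$ be its $J$-point Gauss rule. The weights of this rule are continuous in $\theta$, so they all exceed $w$ for some small $\theta>0$.

Apply Theorem 4.3 with $r=2J-1$ and $k=1$. Under $P[\nu]$, the score $\langle1,Z\rangle$ takes a different constant value in each cluster. Hence $P[\nu]\in\mathcal P_J(w,\Delta)$ for every $\Delta$, while $Q\in\mathcal L_1$. With at most $2J-1$ visits, the data have the same law under both. Thus $r_{\rm det}\ge2J$.

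**Upper bound.** Let $r$ be sufficient, and take $\Delta$ from Theorem 4.2(I). As in Appendix A.2, the function $g$ in Definition 2 can be taken to be a dyadic step function with $|g|\le1$. Under (1), we have $\rho^{1/r}\log^2n\to0$. Theorems 4.1 and 4.2(I) then give $r_{\rm det}\le r$.

**Asymptotics.** By Lemma 2,
$$\frac{\theta_J}{1-e_J}=1-\frac1{10J}+O(J^{-2}).$$
Therefore (2) holds whenever $J$ is large and $w\ge\lambda_J$. For $w$ below an absolute constant $w_0$, we may thus take $J=J(w)+1$. Lemma 2 also gives $2J(w)=c_*/\sqrt w+O(1)$, which proves the final formula for $w<w_0$. For $w\ge w_0$, there are at most $1/w_0$ clusters, so both $r_{\rm det}$ and $c_*/\sqrt w$ are bounded. ∎

### A.5 Proof of Theorem 4.5

The upper bound is Theorem 4.2(II). For the lower bound, we may assume $\Delta\ge1$. Apply Theorem 4.3 with $r=2^K-1$ to the mixtures in Lemma 5. In each component of $P[\nu]$ and of $Q$, the score $\langle1,Z\rangle$ follows the corresponding component of $\nu$ or $\tilde\nu$. Hence $P[\nu]\in\mathcal P_K(w,\Delta)$ and $Q\in\mathcal P_{K-1}(w,\Delta)$. With at most $2^K-1$ visits, the data have the same law under both. ∎

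## Appendix B: Proof of Auxiliary Lemmas

We use the following classical facts (Szegő, 1975, Chapters 3, 4, 7 and 15). The Gauss rule of the uniform law on $[-1,1]$ has its atoms at the zeros $y$ of $\mathsf P_J$, with reciprocal weights
$$(1-y^2)\mathsf P_J'(y)^2=\sum_{i<J}(2i+1)\mathsf P_i(y)^2.\tag{7}$$
We have $\mathsf P_J(1)=1$ and $\int_{-1}^1\mathsf P_J^2=2/(2J+1)$. On $[-1,1]$, we have $|\mathsf P_J'|\le J(J+1)/2$ and Bernstein's inequality
$$\sqrt{1-y^2}\,\mathsf P_J(y)^2\le\frac{2}{\pi J}.\tag{8}$$

### B.1 Proof of Lemma 2

Put $\Lambda=J(J+1)$. By Legendre's equation, the even function $\Lambda\mathsf P_J^2+(1-y^2)\mathsf P_J'^2$ has derivative $2y\mathsf P_J'^2$. The quantity (7) is therefore largest at $\pm x_J$, which gives the formula for $\lambda_J$.

The zeros $x_J$ increase with $J$, and each $\mathsf P_i$ with $i<J$ is positive and nondecreasing on $[x_J,\infty)$. The right side of (7) then shows that $\lambda_J$ strictly decreases. Also, $1=\mathsf P_J(1)-\mathsf P_J(x_J)\le(1-x_J)\Lambda/2$, so $1-x_J\ge J^{-2}$.

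The hypergeometric series for $\mathsf P_J$ gives
$$F_J(z):=\mathsf P_J\Big(1-\frac{z^2}{2\Lambda}\Big)=\sum_{k\ge0}\frac{(-z^2/4)^k}{(k!)^2}\prod_{i<k}\Big(1-\frac{i(i+1)}\Lambda\Big).$$
Each product differs from one by at most $k^3/\Lambda$. Hence $F_J=\mathsf J_0+O(J^{-2})$ uniformly on compact subsets of $\mathbb C$, and the same holds for the derivatives. Since $j_0$ is a simple zero, the first positive zero of $F_J$ is $z_J=j_0+O(J^{-2})$. The remaining claims follow from
$$1-x_J=\frac{z_J^2}{2\Lambda},\qquad\frac1{\lambda_J}=\frac{1+x_J}2\,\Lambda F_J'(z_J)^2,\qquad\mathsf J_0'=-\mathsf J_1.\qquad∎$$

### B.2 Proof of Lemma 3

Suppose a log-concave law has the same first $r$ moments as $\nu$. Its variance is positive, so it has a unimodal density $f$.

If $r\ge2K$, let $a_l$ be the atoms of $\nu$. The polynomial $\prod_l(y-a_l)^2$ has integral zero under $\nu$ and positive integral under $f$, which is a contradiction.

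Now suppose that $r\ge2J$ and (2) holds. Write $x=x_J$ and $e=e_J$. After an affine change of variable, the extreme atoms of $\nu$ are $\pm x$.

**Two polynomials.** Define
$$H_+(y)=\frac{(1-y^2)\mathsf P_J(y)^2}{2(y-x)^2},\qquad H_-(y)=H_+(-y).$$
These polynomials have degree $2J$. They are nonnegative on $[-1,1]$ and nonpositive elsewhere, and $H_\pm(\pm x)=1/(2\lambda_J)$. The polynomial $H_++\mathsf P_J^2/2$ has degree at most $2J-1$, so the Gauss rule integrates it exactly. This gives
$$\int_{-1}^1H_+=\frac{2J}{2J+1}.\tag{9}$$
For $-1\le y\le1-e$, we have $x-y\ge0.9(1-y)$. Hence (8) yields
$$H_+(y)\le\frac{0.4\sqrt{1+y}}{J(1-y)^{3/2}},\qquad-1\le y\le1-e.\tag{10}$$

Let $m$ be the point of $[-1,1]$ nearest to a mode of $f$. Put $\beta_\pm=(1\mp m-e)_+$ and $H=\beta_+H_++\beta_-H_-$. Since $\beta_++\beta_-\ge2-2e$, condition (2) gives
$$\int H\,d\nu\ge\frac{w(1-e)}{\lambda_J}>\theta_J.\tag{11}$$

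**Averages from the mode.** We claim that $\int_SH\le\theta_J|S|$ for every interval $S\subset[-1,1]$ that has $m$ as an endpoint. By reflection, we may take $S=[m,m']$ with $m'>m$. We use the bound
$$\int_a^by^{-3/2}\,dy\le\frac{2(b-a)}{b\sqrt a},\qquad0<a<b.$$
If $\beta_->0$, then $1+m>e$, and (10) gives
$$\beta_-\int_SH_-\le\frac{0.8\sqrt{1-m^2}}{J(1+m')}\,|S|.\tag{12}$$

*Case 1: $m'\ge1-e$.* Here $\beta_+\le|S|$. By (9), the first term of $H$ contributes at most $2J|S|/(2J+1)$. By (12), the second contributes at most $0.8|S|/\{J(2-e)\}$. The sum is $\theta_J|S|$.

*Case 2: $m'<1-e$.* Here (10) gives
$$\beta_+\int_SH_+\le\frac{0.8\sqrt2}{J\sqrt e}\,|S|.$$
If $\beta_->0$, then $\sqrt{1-m^2}/(1+m')\le\sqrt{2/e}$, so (12) gives the same bound for the second term. Lemma 2 shows that $J^2e\ge10$. The total is therefore at most $0.72|S|\le\theta_J|S|$. This proves the claim.

**Conclusion.** Each nonempty set $\{f>u\}\cap[-1,1]$ is an interval whose closure contains $m$. Split it at $m$, apply the claim, and integrate over $u>0$. This gives
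$$\int Hf\le\int_{-1}^1Hf\le\theta_J\int_{-1}^1f\le\theta_J.$$
Since $\deg H\le r$, this contradicts (11). ∎

### B.3 Proof of Lemma 4

Rescale so that the smallest gap between means equals $\Gamma>36$. Then $v<1$. Let $X$ be the difference between $Y$ and the mean of its component. Each component has variance at most $1/w$. By (L3), the moments of $X$ up to order $2^K$ are bounded in terms of $(K,w)$ within each component. Below, $o(1)$ refers to $\Gamma\to\infty$ and is uniform for fixed $(K,w)$.

**A polynomial that isolates one cluster.** Fix $l$ and translate so that $a_l=0$. List the other means as $b_1,\dots,b_{k-1}$, with $|b_1|\le\dots\le|b_{k-1}|$. Put
$$h(y)=\prod_{i=1}^{k-1}(1-y/b_i)^{2^i}\ge0.$$
The polynomial $y^2h(y)$ has degree $2^k$.

On the component with mean $b_i$, we have $Y=b_i+X$, and the factors of $Y^2h(Y)$ satisfy the following bounds:

- $|Y|\le|b_i|(2+|X|)$;
- $|1-Y/b_j|\le|b_i|(2+|X|)$ for $j<i$;
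- $|1-Y/b_i|=|X|/|b_i|$;
- $|1-Y/b_j|\le2+|X|$ for $j>i$.

The total exponent of $|b_i|$ is $2+\sum_{1\le j<i}2^j-2^i=0$. Hence $Y^2h(Y)\le(2+|X|)^{2^k}$.

The same bound holds on component $l$, where $Y=X$. There we also have $|h(Y)-1|\le(1+|X|/\Gamma)^{2^k}-1$. Therefore
$$\mathbb E\,Y^2h(Y)\le C_0(K,w),\qquad\mathbb E\,h(Y)\ge w_l-o(1).$$

**Concentration of a competing law.** Suppose the moment vector of $Y$ lies in $\mathcal M_{k-1}$. Then a single mixture $\tilde\nu$ of at most $k-1$ log-concave laws satisfies, for every $l$ and in the corresponding coordinates,
$$\int y^2h\,d\tilde\nu\le C_0+1,\qquad\int h\,d\tilde\nu\ge w_l-o(1).$$
The region $|y|>\sqrt\Gamma$ contributes at most $(C_0+1)/\Gamma$ to the second integral. On its complement, $h\le1+o(1)$. In the original coordinates, the interval $I_l=[a_l-\sqrt\Gamma,a_l+\sqrt\Gamma]$ therefore satisfies $\tilde\nu(I_l)\ge w_l-o(1)$. Summing over $l$ shows that $\tilde\nu$ has mass $o(1)$ outside $\bigcup_lI_l$.

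**Counting modes.** Choose one mode for each component of $\tilde\nu$. The $k$ intervals $(a_l-\Gamma/2,a_l+\Gamma/2)$ are disjoint, so one of them contains no chosen mode. On that interval, each component has a monotone density or no mass. Hence
$$w-o(1)\le\tilde\nu(I_l)\le\tilde\nu\big(\sqrt\Gamma<|y-a_l|\le3\sqrt\Gamma\big)=o(1).$$
This is a contradiction for large $\Gamma$. ∎

*Remark.* Suppose all gaps between the means are within a factor $A$ of one another. Replacing every exponent $2^i$ by 2 gives $Y^2h(Y)\le\{A(2+|X|)\}^{2k}$. The lemma then holds for $r\ge2k$, with $\Gamma$ depending also on $A$.

### B.4 Proof of Lemma 5

Put $r=2^K-1$. Let $\varphi$ be the density proportional to $e^{-y^2}$ on $[-1,1]$, and put $s^2=\Delta^2+\int y^2\varphi\le2\Delta^2$. We choose the following parameters in order:

1. a small $\eta>0$;
2. centers $0=L_0<L_1<\dots<L_{K-2}$ with gaps at least $4\Delta^2$;
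3. a large $T$, which defines $I=[-T,T]$.

Let $\nu$ have density
$$\frac1K\Big\{\varphi(y-\Delta)+\varphi(y+\Delta)+\sum_{i=1}^{K-2}\varphi(y-L_i)\Big\}.$$
It has the required weights and separation.

**Merging the close pair.** For large $T$, there is a density $f_T\propto e^{-\theta y^2}$ on $I$, with $\theta=\theta(T)>0$, that has variance $s^2$. As $T\to\infty$, it converges to the $\mathcal N(0,s^2)$ density, both in $C^2[-1,1]$ and in all moments. For polynomials $h$ of degree at most $r$, define
$$D_0(h)=\frac1K\int h(y)\{\varphi(y-\Delta)+\varphi(y+\Delta)-2f_T(y)\}\,dy.$$
This functional vanishes on polynomials of degree less than 4. Its values on the monomials are bounded uniformly in large $T$.

**Doubling the degree.** Let $1\le i\le K-2$ and $d=2^{i+1}$. Suppose that $D_{i-1}$ vanishes on polynomials of degree less than $d$ and is bounded uniformly in large $T$.

Let $\mathcal H_Lh$ be the Hermite interpolant of degree less than $2d$ that shares with $h$ its derivatives of orders $0,\dots,d-1$ at $0$ and at $L$. Note that $2d-1\le r$. By scaling, there are fixed polynomials $A_j$ and $B_j$ with
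$$\mathcal H_Lh(y)=\sum_{j<d}L^j\big\{h^{(j)}(0)A_j(y/L)+h^{(j)}(L)B_j(y/L)\big\}.$$

The functional $D_{i-1}$ kills all monomials of degree less than $d$. Its values on $L^jA_j(y/L)$ and $L^jB_j(y/L)$ are therefore $O(L^{j-d})=O(1/L)$, uniformly in $T$. We can thus choose $L_i$, independently of $T$, so large that $D_{i-1}\circ\mathcal H_{L_i}$ is a combination of derivatives at $0$ and $L_i$ with coefficients at most $\eta$ in absolute value.

Put $D_i=D_{i-1}-D_{i-1}\circ\mathcal H_{L_i}$. This functional vanishes on polynomials of degree less than $2d$, and it is again bounded uniformly in large $T$.

At the end, $D_{K-2}$ vanishes on polynomials of degree less than $2^K$, so it is zero. Hence $D_0$ is a combination of derivatives of order at most $r$ at $L_0,\dots,L_{K-2}$, with coefficients at most $K\eta$ in absolute value.

**Absorbing the discrepancy.** Fix $\chi\in C_c^\infty(-1,1)$ such that $\int h\chi=h(0)$ for all polynomials $h$ of degree at most $r$. For such $h$,
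$$h^{(j)}(L)=(-1)^j\int h(y)\chi^{(j)}(y-L)\,dy.$$
It follows that $D_0(h)=\sum_{i=0}^{K-2}\int h(y)u_i(y-L_i)\,dy$ for some functions $u_i\in C_c^\infty(-1,1)$ with $\|u_i\|_{C^2}\le C_K\eta$. Define $\tilde\nu$ by the density
$$\Big(\frac2Kf_T+u_0\Big)(y)+\sum_{i=1}^{K-2}\Big(\frac1K\varphi+u_i\Big)(y-L_i).$$
By construction, $\nu$ and $\tilde\nu$ have the same moments of orders $0,\dots,r$.

On $[-1,1]$, the densities $\varphi$ and $f_T$ are bounded below and strictly log-concave, uniformly in large $T$. We can therefore choose $\eta$, depending only on $(K,w,\Delta)$, so that each of the $K-1$ summands has the following properties:

- it is a multiple of a regular density on its own interval;
- its mass exceeds $w$;
- after normalization, its mean is within $1/2$ of $L_i$ and its variance is at most $4\Delta^2$.

The means of $\tilde\nu$ then differ by at least $4\Delta^2-1$, which exceeds $\Delta\cdot2\Delta$. The first component is regular on all of $I$. ∎
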